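# Matrix Completion with Mixed Data Types below the Nuclear Norm Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid max-norm and nuclear-norm estimator for mixed exponential family data has a fast rate when its nuclear penalty exceeds the operator norm of the noise. We ask what it returns when that penalty is smaller or absent, so that the max norm must control the noise. The answer is the same for every mixture of data types. For a matrix with sides of order $d$, a constant sampling rate, an incoherent signal of fixed rank and a large fixed max-norm radius, the mean squared error has exact order $d^{-7/10}$ and the rank is at least of order $d^{7/10}$. Over all bounded matrices of rank $r$, the best radius gives worst-case error of exact order $(r/d)^{7/12}$, and no data-dependent choice does better. This improves the known bound $(r/d)^{1/2}$ and shows that the max norm alone cannot reach the minimax rate $r/d$.

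## 1 Introduction

Two convex surrogates for rank are common in noisy matrix completion. Suppose a bounded matrix has rank $r$ and sides of order $d$, and its entries are observed with probabilities of order $p$. Nuclear norm penalization attains the minimax mean squared error $r/(pd)$ up to logarithms (Koltchinskii, Lounici and Tsybakov 2011; Klopp 2014). The same holds for exponential family data (Lafond 2015) and for several families at once (Alaya and Klopp 2019). The max norm is more tolerant of non-uniform sampling, but its known guarantee at a constant noise level is only $\sqrt{r/(pd)}$ (Foygel and Srebro 2011; Cai and Zhou 2016). That rate is optimal over a max-norm ball, which does not settle the estimator's behavior on matrices of low rank.

Fang et al. (2018) combined the two norms in one semidefinite program, and Sun and Wells (2020) extended the combination to mixed data types. The fast rate of Sun and Wells requires the nuclear penalty to exceed the noise level, and they leave open whether the max norm alone can attain it. They also aim to control the rank of the output, and they truncate the eigendecompositions in their solver. For count and binary columns the noise level depends on the unknown matrix, so the nuclear penalty may well be set too low.

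We therefore ask the following. *When the nuclear penalty is below the noise level, how large is the error of the hybrid program, and how many components does its solution have?* We give a simplified answer here and full statements in Section 4.

**Theorem 1.** *Let $p$ be constant, and let the nuclear penalty be zero or, more generally, subcritical in the sense of Definition 1. The following hold with high probability.*

1. *For an incoherent matrix of fixed rank and a sufficiently large fixed max-norm radius, the mean squared error is of order $d^{-7/10}$, and the estimator has rank at least of order $d^{7/10}$.*
2. *Over bounded matrices of rank at most $r\le p^3d/\log^{28}d$, the worst-case error under the best choice of radius is of order $(r/d)^{7/12}$. The lower bound holds even if an oracle chooses the radius after seeing the data.*

The second part answers the question of Sun and Wells in the negative. It also improves the rate of Cai and Zhou by a power of $d$, using a radius much larger than the max norm of the target.

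The closest work on the mechanism concerns the Max-Cut relaxation with a random linear objective. Montanari and Sen (2016) built nearly optimal feasible points from the top of the spectrum. Hastings (2000) and Aspelmeier and Moore (2004) predicted a rank of order $d^{2/5}$. Rigorous results on that rank appear in Bhardwaj and Narayanan (2026) and in arXiv:2612.48601. We borrow the idea of rescaling a spectral function of the noise so that it has a prescribed diagonal. Our problem also has a signal, a curved loss, missing entries and unequal variances, and its exponents are different. Reading off the error from a balance between noise fit and curvature follows Chatterjee (2014).

Section 2 reviews exponential families and matrix norms, and Section 3 specifies the model and the estimator. Section 4 states the results, and Section 5 gives a consequence for truncated eigensolvers. The proofs are in Appendix A and the technical lemmas in Appendix B.

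## 2 Preliminaries

### 2.1 Exponential Family

A data type is a family of densities $h(y)\exp\{y\theta-G(\theta)\}$, with mean $G'(\theta)$ and variance $G''(\theta)$. Examples are the Bernoulli and Poisson families, and the Gaussian, Gamma and negative binomial families with their second parameter fixed. For the last two we shift the canonical parameter so that $0$ is interior to its domain.

### 2.2 Matrix Norms

Let $X\in\mathbb R^{n_1\times N_2}$ and $d=n_1+N_2$. We write $\|X\|$, $\|X\|_F$, $\|X\|_*$ and $\|X\|_\infty$ for the operator, Frobenius, nuclear and entrywise norms, and $\sigma_l(X)$ for the $l$th largest singular value.

A **lift** of $X$ is a $d\times d$ matrix $Z\succeq0$ whose upper right block is $Z^{12}=X$. The max norm $\|X\|_{\max}$ is the minimum of $\max_aZ_{aa}$ over all lifts. It satisfies $\|X\|_*\le d\|X\|_{\max}$ and, by Linial et al. (2007),
$$\|X\|_{\max}\le\sqrt{\operatorname{rank}X}\,\|X\|_\infty.\tag{1}$$

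Let $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ be diagonal with entries between two positive constants. The minimum of $\langle\Lambda,Z\rangle$ over lifts of $X$ is
$$N(X):=2\|\Lambda_1^{1/2}X\Lambda_2^{1/2}\|_*.$$
If $\sum_ls_lu_lv_l^T$ is the singular value decomposition of $\Lambda_1^{1/2}X\Lambda_2^{1/2}$, the minimum is attained at
$$Z_X=\sum_ls_lw_lw_l^T,\qquad w_l=\Lambda^{-1/2}\binom{u_l}{v_l}.\tag{2}$$
Here $s_l\asymp\sigma_l(X)$. Any partial sum of (2) has trace of order $\sum s_l$ and squared Frobenius norm of order $\sum s_l^2$. When $X$ has rank at most $r$, decomposability of the nuclear norm gives
$$N(X+D)\ge N(X)+N(D)-C\sqrt r\,\|D\|_F.\tag{3}$$

Finally, let $\nu(X)$ be the largest diagonal entry of $(XX^T)^{1/2}$ and $(X^TX)^{1/2}$. Then $\nu(X)\ge\|X\|_{\max}$. For bounded incoherent matrices of fixed rank, $\nu(X)=O(1)$.

## 3 Model Specification

### 3.1 Set up and assumptions

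The unknown matrix $\Theta\in\mathbb R^{n_1\times N_2}$ has rank at most $r$. Column $j$ has a data type with cumulant function $G_j$, and $Y_{ij}$ has canonical parameter $\Theta_{ij}$. We observe $Y_{ij}$ when $\delta_{ij}=1$, where $\delta_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$. All these variables are independent. Put $m=pd$.

**Assumption 1.** For a constant $\rho$, we have $p\le\pi_{ij}\le\rho p$ and $1/\rho\le n_1/N_2\le\rho$.

**Assumption 2.** We have $\|\Theta\|_\infty\le\gamma/2$, and $0<L_\gamma^2\le G_j''\le U_\gamma^2$ on $[-\gamma,\gamma]$ for every $j$.

### 3.2 Estimation Procedure

Let $\ell(X)=\sum_{i,j}\delta_{ij}\{G_j(X_{ij})-Y_{ij}X_{ij}\}$. The estimator is $\widehat\Theta=\widehat Z^{12}$, where
$$\widehat Z\in\operatorname*{argmin}\Big\{\ell(Z^{12})+\tfrac\lambda2\operatorname{tr}Z:\ Z\succeq0,\ \max_aZ_{aa}\le R,\ \|Z^{12}\|_\infty\le\gamma\Big\}.\tag{4}$$
For $\lambda=0$ this is the max-norm estimator. Its error is
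$$\mathrm{Err}=\frac{\|\widehat\Theta-\Theta\|_F^2}{n_1N_2}.$$

The algorithms of Fang et al. and of Sun and Wells solve this program with $\max_aZ_{aa}$ as a penalty, using one lift for both norms. Any minimizer of that version solves (4) with $R=\max_a\widehat Z_{aa}$. Our results are uniform in $R$, so they cover it.

Define the noise matrix, its symmetric version and its variance profile by
$$\xi_{ij}=\delta_{ij}\{Y_{ij}-G_j'(\Theta_{ij})\},\qquad H=\frac1{\sqrt m}\begin{bmatrix}0&\xi\\\xi^T&0\end{bmatrix},\qquad S_{aa'}=\mathbb EH_{aa'}^2.$$
The entries of $S$ are of order $1/d$ in the off-diagonal blocks and vanish elsewhere. For $b\in[0,\infty)^d$ put
$$\Phi(b)=2\sum_a\sqrt{b_a(Sb)_a},\qquad\text{and let}\quad\mu=\lambda/\sqrt m.$$

**Definition 1.** Fix a small constant $\varepsilon>0$. The penalty $\lambda\ge0$ is **subcritical** if $\Phi(f)-\mu\sum_af_a\ge\varepsilon d$ for some $f\in[0,1]^d$.

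Taking $f\equiv1$ shows that every $\lambda\le c\sqrt m$, including $\lambda=0$, is subcritical once $\varepsilon$ is small enough. Proposition 1 relates the definition to $\|\xi\|$.

Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $\rho,\gamma,L_\gamma,U_\gamma,\varepsilon$. We take $d$ sufficiently large. "With high probability" means with probability at least $1-\exp(-c\log^2d)$.

## 4 Theoretical Properties

The results are governed by the number
$$k(R)=R^{3/5}p^{3/10}d^{7/10}.$$

**Theorem 2.** *Under Assumptions 1 and 2 there is a constant $C_1$ such that, with high probability, the following hold simultaneously for all subcritical $\lambda$, all $R\ge1\vee C_1\|\Theta\|_{\max}$ with $k=k(R)\le m/\log^7d$, and all minimizers of (4). Put $\beta=0$ if $R\ge C_1\nu(\Theta)$, and $\beta=\|\Theta\|_{\max}^2/(R\sqrt m)$ otherwise.*

1. *We have $\mathrm{Err}\lesssim R^2/k+r/m+\beta$.*
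2. *If $r/m+\beta\le KR^2/k$ for a constant $K$, then, with constants that also depend on $K$,*
$$\mathrm{Err}\asymp\frac{R^2}k=\frac{R^{7/5}}{p^{3/10}d^{7/10}},\qquad\sigma_{\lceil ck\rceil}(\widehat\Theta)\asymp\frac{Rd}k.$$
*In particular, $\operatorname{rank}\widehat\Theta\ge ck$.*

For fixed $r$ and fixed $R\ge1\vee C_1\nu(\Theta)$, part 2 applies whenever $p$ exceeds a constant multiple of $d^{-3/7}\log^{10}d$. Up to logarithms, this is the whole range in which $p^{-3/10}d^{-7/10}$ exceeds the minimax rate $1/(pd)$.

The exponent has a simple heuristic explanation. The estimator spends its unused max-norm budget on fitting noise. Spreading that budget over the top $k$ singular directions of $\xi$ loses $Rd\sqrt m\,(k/d)^{2/3}$ in fit, because the spectral density vanishes like a square root at its edge. It also costs $pR^2d^2/k$ through the curvature of the likelihood. The two balance at $k=k(R)$.

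The term $\beta$ is a bias that affects coherent matrices and decreases with $R$. The next theorem shows that the resulting trade-off cannot be avoided.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $1\le r\le p^3d/\log^{28}d$. Put*
$$R_*=r^{5/12}(d/p)^{1/12},\qquad E_*=(r/d)^{7/12}p^{-5/12}.$$

1. *Let $R=R_*$. For every $\Theta$ of rank at most $r$, with high probability, all subcritical $\lambda$ and all minimizers give*
$$\mathrm{Err}\asymp E_*,\qquad\operatorname{rank}\widehat\Theta\gtrsim(rp)^{1/4}d^{3/4}.$$
2. *There is a matrix $\Theta$ of rank $r$ with $\|\Theta\|_\infty\le\gamma/2$ for which, with high probability, $\mathrm{Err}\gtrsim E_*$ simultaneously for all $R\ge0$, all subcritical $\lambda$ and all minimizers.*

The last result locates the transition in $\lambda$. Its first part is the standard nuclear norm bound, included for comparison.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold with high probability.*

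1. *If $\|\xi\|\le\lambda\lesssim\sqrt m$ and $R\ge\nu(\Theta)$, then $\mathrm{Err}\lesssim(r+R^2\log^3d)/m$.*
2. *Suppose $m\ge\log^{15}d$, and the maximum $\mu_c$ of $\Phi(f)/\sum_af_a$ is attained at a vector with all entries of order one. Then $\|\xi\|=(\mu_c+o(1))\sqrt m$. For each fixed $\varepsilon'>0$, all $\lambda\le(1-\varepsilon')\mu_c\sqrt m$ are subcritical for a suitable $\varepsilon$.*

The hypothesis on the maximizer holds, for example, when the $\xi_{ij}$ have equal variances. Under it, in the setting of Theorem 1(1), the error drops from order $d^{-7/10}$ to $O(d^{-1}\log^3d)$ as $\lambda$ rises from $(1-\varepsilon')\|\xi\|$ to $\|\xi\|$.

## 5 Algorithm Framework

The ADMM algorithm for the hybrid program projects onto the positive semidefinite cone at every iteration. If an eigensolver keeps only $q$ eigenpairs, then the projected iterates and their limits have rank at most $q$.

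**Corollary 1.** *In the setting of Theorem 2(2), every matrix $X$ of rank at most $ck/2$ satisfies $\|X-\widehat\Theta\|_F\gtrsim\|\widehat\Theta-\Theta\|_F$.*

*Proof.* By the Eckart–Young theorem, $\|X-\widehat\Theta\|_F^2\gtrsim k(Rd/k)^2\asymp\|\widehat\Theta-\Theta\|_F^2$. ∎

So a solver that keeps $o(k)$ eigenpairs cannot converge to a solution of (4) in this regime, even when $\Theta$ has rank one. It computes a different estimator. This is compatible with the good performance that Sun and Wells report for truncation, since the discarded components may be noise.

## 6 Concluding Remarks

Below the noise level, the nuclear penalty has no effect on the order of the error. The max norm keeps the estimator consistent, at a rate set by the edge of the noise spectrum. The data types affect only the constants and the location of the threshold.

Several cases remain outside our results. We determine the order of the number of singular values of size $Rd/k$, but we bound the exact rank only from below. We do not treat the window $\lambda=(1-o(1))\|\xi\|$. We also assume that the two dimensions are comparable, and that the sampling probabilities are comparable.

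## Appendix A: Theoretical Results

This appendix uses Lemmas 2, 3 and 5, which are proved independently in Appendix B.

### Notation and reductions

Write $\Delta=\widehat\Theta-\Theta$ and
$$Q(D)=\frac2{\sqrt m}\sum_{i,j}\delta_{ij}\{G_j(\Theta_{ij}+D_{ij})-G_j(\Theta_{ij})-G_j'(\Theta_{ij})D_{ij}\}\ge0.$$
Up to an additive constant, $2/\sqrt m$ times the objective in (4) is
$$F(Z)=\langle\mu I-H,Z\rangle+Q(Z^{12}-\Theta).$$
By Assumption 2 and Lemma 3, whenever $\|\Theta+D\|_\infty\le\gamma$,
$$cp\|D\|_F^2-C\|D\|_{\max}^2d\log^3d\ \le\ \sqrt m\,Q(D)\ \le\ Cp\|D\|_F^2+C\|D\|_{\max}^2d\log^3d.\tag{5}$$

For $1\lesssim R\le R_1:=\sqrt m/\log^8d$, define
$$\eta=\max\Big\{\Big(\frac{R\sqrt m}d\Big)^{2/5},\ \frac{R\log^7d}{\sqrt m}\Big\},\qquad k=d\eta^{3/2},\qquad T=\frac{Rd}{\sqrt k},\qquad A=Rd\eta.$$
All four quantities increase with $R$. Since $\eta^{5/2}\cdot\eta\ge R^2/d$, we have $d^{-2/7}\lesssim\eta\le1/\log d$. Direct substitution gives
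$$\frac{pT^2}{\sqrt m}\le A,\qquad\frac{R^2d\log^3d}{\sqrt m}\le A,\qquad\sqrt d\,\eta^{7/4}T=\sqrt k\,\eta T=A.\tag{6}$$
The first term in $\eta$ is the larger exactly when $k(R)\le m/\log^7d$. In that case
$$k=k(R),\qquad k\eta=R\sqrt m,\qquad pT^2/\sqrt m=A.$$
The hypotheses of Lemma 5 hold for $\eta$ and for any fixed multiple of $\eta$. In the notation of that lemma, $R\psi/\sqrt\eta\le2/\log^3d$.

To obtain uniformity in the tuning parameters, round $\mu$ down and $R\le R_1$ up to grids of mesh $d^{-10}$. Subcriticality is preserved. Multiplying a matrix feasible for the rounded radius by the ratio of the two radii makes it feasible for the original radius. On the event $\|H\|\lesssim1$, this changes $F$ by $o(1)$. Hence $\widehat Z$ minimizes the rounded program to within $1$.

The arguments below use only this approximate optimality, and $A\ge1$. By a union bound over the grids, we may treat $R$ and $\mu$ as deterministic and work on the events of Lemmas 3 and 5.

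### The basic inequality

For any diagonal $\Lambda\succeq\mu I$ and any feasible $Z$,
$$F(Z)+R\operatorname{tr}(\Lambda-\mu I)=s(Z)+\langle\Lambda-H,Z\rangle+Q(Z^{12}-\Theta),\tag{7}$$
where $s(Z)=\sum_a(\Lambda_a-\mu)(R-Z_{aa})\ge0$.

Let $R\ge C_1\|\Theta\|_{\max}$. Take $Z_0,b,\Lambda$ from Lemma 2 with $X=\Theta$, and take $Z_1$ from Lemma 5. Then $Z_0+Z_1$ is feasible, because its diagonal is at most $R$ and $\|Z_1^{12}\|_\infty=o(1)$. Also $s(Z_0+Z_1)=0$. By Lemma 5(3), (5) and (6),
$$\langle\Lambda-H,Z_1\rangle+Q(Z_1^{12})\le CA.\tag{8}$$

Put
$$B=\langle\Lambda,Z_0\rangle-N(\Theta)\ge0,\qquad e=s(\widehat Z)+\langle\Lambda,\widehat Z\rangle-N(\widehat\Theta)\ge0.$$
Since $H$ has zero diagonal blocks, $\langle H,\widehat Z-Z_0\rangle=\langle H,Z_\Delta\rangle$. Comparing (7) at $\widehat Z$ and at $Z_0+Z_1$ therefore gives
$$e+N(\widehat\Theta)-N(\Theta)-\langle H,Z_\Delta\rangle+Q(\Delta)\le CA+B.$$
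Applying (3) and $N(\Delta)=\langle\Lambda,Z_\Delta\rangle$, we obtain
$$e+\langle\Lambda-H,Z_\Delta\rangle+Q(\Delta)\le CA+B+C\sqrt r\,\|\Delta\|_F.\tag{9}$$

We record two more facts. First, $\|\Delta\|_{\max}\le2R$, so $\operatorname{tr}Z_\Delta\lesssim Rd$. By Lemma 5(1),
$$\langle\Lambda-H,Z'\rangle\ge-CA\qquad\text{for all }0\preceq Z'\preceq Z_\Delta.\tag{10}$$
Second, $e=R\operatorname{tr}(\Lambda-\mu I)+\mu\operatorname{tr}\widehat Z-N(\widehat\Theta)$. The triangle inequality for $N$ and Lemma 2(2) give
$$N(\Delta)\ge\varepsilon Rd/8-e.\tag{11}$$

**Lemma 1.** *Suppose in addition that $B\lesssim A$, $r\lesssim k\eta^2$ and $\|\Delta\|_F\lesssim T$. Then $\Delta$ has at least $ck$ singular values of size at least $cRd/k$. In particular, $\|\Delta\|_F\gtrsim T$.*

*Proof.* By (6), the right side of (9) is $O(A)$. With (10), this gives $e\le CA=o(Rd)$ and $\langle\Lambda-H,Z_\Delta\rangle\le CA$. Write $Z_\Delta=\sum_ls_lw_lw_l^T$ as in (2). By (11),
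$$\varepsilon Rd/20\le\sum_ls_l\le CRd.$$

Let $Z'$ be the part of this sum with $s_l\le\theta Rd/k$, for a constant $\theta$ chosen below. Then $\|Z'\|_F\lesssim\sqrt\theta\,T$. Applying (10) to $Z_\Delta-Z'$ gives $\langle\Lambda-H,Z'\rangle\le CA$. Lemma 5(2), with $\kappa\eta$ in place of $\eta$, and (6) now yield
$$\kappa\eta\operatorname{tr}Z'\le CA+C\kappa^{7/4}\sqrt\theta\,A.$$
That is, $\operatorname{tr}Z'\le CRd(\kappa^{-1}+\kappa^{3/4}\sqrt\theta)$, with $C$ independent of $\kappa$ and $\theta$.

Choose $\kappa$ large and then $\theta$ small. The values $s_l>\theta Rd/k$ then have sum at least $\varepsilon Rd/40$. Their sum of squares is $O(T^2)$. By the Cauchy–Schwarz inequality there are at least $cR^2d^2/T^2=ck$ of them. ∎

### Proof of Theorem 2

Here $k=k(R)$, and $R/\sqrt m=k\eta/m\le\log^{-8}d$, so $R\le R_1$. Lemma 2(3) gives $B\lesssim d\sqrt m\,\beta$. Combining (9), (10), (5) and (6),
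$$\frac p{\sqrt m}\|\Delta\|_F^2\lesssim A+B+\sqrt r\,\|\Delta\|_F.$$
Hence
$$\mathrm{Err}\lesssim\frac{A+B}{d\sqrt m}+\frac rm.$$
Since $A/(d\sqrt m)=R^2/k$, this proves part 1.

Under the hypothesis of part 2 we have $B\lesssim A$ and $r\lesssim mR^2/k=k\eta^2$. Part 1 gives $\|\Delta\|_F\lesssim T$, so Lemma 1 applies and $\mathrm{Err}\asymp R^2/k$. For $l>r$, Weyl's inequalities give
$$\sigma_{l+r}(\Delta)\le\sigma_l(\widehat\Theta)\le\sigma_{l-r}(\Delta)\le\frac{\|\Delta\|_F}{\sqrt{l-r}}.$$
Since $r=o(k)$, the claim on singular values follows after decreasing $c$. ∎

### Proof of Theorem 3

A star denotes a value at $R=R_*$. We have $k(R_*)=(rp)^{1/4}d^{3/4}\le m/\log^7d$, and substitution gives
$$R_*^2\eta_*=r,\qquad A_*=\frac{rd}{R_*},\qquad E_*=\frac{T_*^2}{d^2}=\frac r{R_*\sqrt m}=\Big(\frac{k_*}m\Big)^{7/3}p^{4/3}\le\frac p{\log^{16}d}.\tag{12}$$
Also $R_*\le R_1$, so $r/m\le E_*$, which is equivalent to $r\le k_*\eta_*^2$. By (1), $\|\Theta\|_{\max}\lesssim\sqrt r=o(R_*)$ and $\beta\lesssim E_*$. Part 1 now follows from Theorem 2(2).

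For part 2, take $r$ rows of a Hadamard matrix whose order is the largest power of two not exceeding $N_2$. Multiply them by $\gamma/2$, repeat each $\lceil d/(k_*\eta_*)\rceil$ times, and pad with zeros to obtain $\Theta$. The number of nonzero rows is $q\asymp dE_*=o(d)$. We can write $\Theta=\sigma UV^T$, where $U$ and $V$ have $r$ orthonormal columns and
$$\sigma^2r=\|\Theta\|_F^2\asymp qd\asymp T_*^2.$$
We show that $\|\Delta\|_F\gtrsim T_*$ in each of three cases. The constant $c_1\in(0,1)$ is fixed in the first.

**Case 1: $R<c_1R_*$.** Suppose that $\|\Delta\|_F\le\|\Theta\|_F/2$. Then $\operatorname{tr}(U^T\widehat\Theta V)\ge\sigma r/2$. Since $\widehat Z\succeq0$ and $U$ is supported on $q$ rows,
$$(\sigma r/2)^2\le\operatorname{tr}(U^T\widehat Z^{11}U)\operatorname{tr}(V^T\widehat Z^{22}V)\le qR\operatorname{tr}(V^T\widehat Z^{22}V).$$
Thus $R>0$ and
$$\operatorname{tr}(V^T\widehat Z^{22}V)\gtrsim rd/R.\tag{13}$$
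The left side is at most $Rd$, so $R\gtrsim\sqrt r$ and the reductions above apply.

Use Lemma 2 with $X=0$, and take $Z_1$ from Lemma 5. This $Z_1$ is feasible and $s(Z_1)=0$. By (7), (5) and (6),
$$\langle\Lambda-H,\widehat Z\rangle\le\langle\Lambda-H,Z_1\rangle+Q(Z_1^{12}-\Theta)+1\le CA_*.\tag{14}$$

For a lower bound, put $\widetilde Z=\Lambda^{1/2}\widehat Z\Lambda^{1/2}$ and $\widetilde H=\Lambda^{-1/2}H\Lambda^{-1/2}$. Let $P_2$ be the orthogonal projection onto the range of $\Lambda_2^{-1/2}V$. Set $P=\operatorname{diag}(0,P_2)$ and $P^\perp=I-P$. Then
$$\langle\Lambda-H,\widehat Z\rangle=\operatorname{tr}(P\widetilde Z)+\langle I-\widetilde H,P^\perp\widetilde ZP^\perp\rangle-2\langle\widetilde H^{12},\widetilde Z^{12}P_2\rangle.$$
The first term is at least $crd/R$ by (13). The second is at least $-CA_*$ by Lemma 5(1). The third has absolute value at most $C\sqrt r\,\|\widehat\Theta\|_F\lesssim\sqrt r\,T_*\le A_*$.

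With (14) and (12), this gives $rd/R\lesssim rd/R_*$, which is false when $c_1$ is small enough. Hence $\|\Delta\|_F>\|\Theta\|_F/2$.

**Case 2: $c_1R_*\le R\le R_1$.** Here $\eta\gtrsim\eta_*$ and $T\gtrsim T_*$. Hence $r\lesssim k\eta^2$, and Lemma 2(3) gives $B\lesssim rd/R\lesssim A$. Either $\|\Delta\|_F\ge T$ or Lemma 1 applies. In both cases $\|\Delta\|_F\gtrsim T\gtrsim T_*$.

**Case 3: $R>R_1$.** The matrix $Z_0+Z_1$ built for the radius $R_1$ is feasible, and $F(\widehat Z)\ge-\langle H,\widehat Z\rangle$. Using (7), (8) and Lemma 2(2) at the radius $R_1$,
$$\langle H,\widehat Z-Z_0\rangle\ge R_1\operatorname{tr}(\Lambda-\mu I)-\langle\Lambda,Z_0\rangle-o(R_1d)\gtrsim R_1d.$$
The left side is at most $2\|H\|\|\Delta\|_*\lesssim\sqrt d\,\|\Delta\|_F$. So $\mathrm{Err}\gtrsim R_1^2/d=p/\log^{16}d$, which is at least $E_*$ by (12). ∎

Theorem 1 is the case of constant $p$ in Theorems 2 and 3.

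### Proof of Proposition 1

For part 1, the lift of $\Theta$ with minimal trace is feasible, since $R\ge\nu(\Theta)$. Comparing objectives and using (3),
$$\tfrac{\sqrt m}2Q(\Delta)\le\langle\xi,\Delta\rangle+\lambda(\|\Theta\|_*-\|\widehat\Theta\|_*)\le C\lambda\sqrt r\,\|\Delta\|_F.$$
The bound follows from (5).

For part 2, let $f$ be the maximizer. Stationarity gives $\nabla\Phi(f)\equiv\mu_c$, so $b=f$ yields $\Lambda=\mu_cI$ in (15) below. Parts 1 and 3 of Lemma 5, with $\eta=1/\log d$, give $\|H\|=\mu_c+O(\eta)$. The vector $f/\max_af_a$ verifies Definition 1. ∎

## Appendix B: Technical Lemmas

For a vector $b$ with positive entries, define
$$g_a=\sqrt{\frac{b_a}{(Sb)_a}},\qquad\Lambda_a=\frac{\partial\Phi}{\partial b_a}(b)=\frac1{g_a}+(Sg)_a,\qquad\Lambda=\operatorname{diag}(\Lambda_a).\tag{15}$$
These are unchanged when $b$ is rescaled, and they satisfy $g_a^2(Sb)_a=b_a$ and $\sum_ab_a\Lambda_a=\Phi(b)$. The expression $1/g+Sg$ comes from the norm formula of Lehner (1999) and the quadratic vector equation studied by Ajanki, Erdős and Krüger (2017).

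The first lemma divides the budget $R$ between the signal and the noise.

**Lemma 2.** *Let $\lambda$ be subcritical, and let $X$ be a matrix with $M:=\|X\|_{\max}\le R/C_1$. There are a deterministic lift $Z_0$ of $X$ and a vector $b$ with $cR\le b_a\le R-(Z_0)_{aa}$ such that, for $\Lambda$ as in (15):*

1. *$\Lambda_a\asymp1$ and $\Lambda_a\ge\mu$, with $\Lambda_a=\mu$ unless $b_a=R-(Z_0)_{aa}$.*
2. *$R\operatorname{tr}(\Lambda-\mu I)-\langle\Lambda,Z_0\rangle\ge\varepsilon Rd/8$.*
3. *$\langle\Lambda,Z_0\rangle-N(X)\lesssim dM^2/R$, and this difference is zero if $R\ge C_1\nu(X)$.*

*If $X=0$, then $Z_0=0$.*

*Proof.* Let $\mathcal Z$ be the set of lifts of $X$ with diagonal at most $R/2$. Let $(Z_0,b)$ maximize
$$\Phi(b)-\mu\sum_ab_a-\mu\operatorname{tr}Z$$
over the compact convex set where $Z\in\mathcal Z$ and $0\le b_a\le R-Z_{aa}$.

Let $f$ be as in Definition 1. Since $\Phi(f)\le C\sum_af_a$, we have $\mu\le C$. A lift attaining the max norm, together with the vector $Rf/2$, has value at least $\varepsilon Rd/2-\mu Md$. For large $C_1$ it follows that
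$$\Phi(b)-\mu\sum_ab_a\ge\varepsilon Rd/4.\tag{16}$$
Let $\bar b_1,\bar b_2\le R$ be the averages of $b$ over the row indices and the column indices. By Cauchy–Schwarz, $\Phi(b)\lesssim d(\bar b_1\bar b_2)^{1/2}$. So both averages are of order $R$, and $(Sb)_a\asymp R$ for all $a$.

No $b_a$ is zero, since the derivative in that coordinate would be $+\infty$. The first-order conditions give $\Lambda_a\ge\mu$, with equality unless $b_a=R-(Z_0)_{aa}\ge R/2$. In the case of equality, $1/g_a\le\mu\le C$, so again $b_a=g_a^2(Sb)_a\gtrsim R$. Hence $g_a\asymp1$ and $\Lambda_a\asymp1$, with constants that do not change when $C_1$ is increased. This proves part 1.

The pair $(Z_0,b)$ also maximizes the linearization of the objective at $(Z_0,b)$. Compare it with $(Z,R-\operatorname{diag}Z)$ and use part 1. This shows that $Z_0$ minimizes $\langle\Lambda,Z\rangle$ over $\mathcal Z$. In particular $Z_0=0$ if $X=0$. In general, $\langle\Lambda,Z_0\rangle\le M\operatorname{tr}\Lambda\le\varepsilon Rd/8$ for large $C_1$. By (16),
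$$R\operatorname{tr}(\Lambda-\mu I)\ge\sum_ab_a(\Lambda_a-\mu)\ge\varepsilon Rd/4.$$
This proves part 2.

For part 3, write $X=UV^T$ with all squared row norms at most $M$ and as few columns as possible. Both factors then have full column rank. The lift $Z_X$ has the same rank as $X$. So, after a common orthogonal change of basis,
$$Z_X^{11}=U\operatorname{diag}(t_l)U^T,\qquad Z_X^{22}=V\operatorname{diag}(1/t_l)V^T$$
for some $t_l>0$. Move each $t_l$ to the nearest point of $[2M/R,\,R/(2M)]$. The resulting lift lies in $\mathcal Z$. Neither $t_l$ nor $1/t_l$ has increased by more than $2M/R$, so no diagonal entry has increased by more than $2M^2/R$. This proves the first claim.

Finally, (2) gives $Z_X^{11}\Lambda_1Z_X^{11}=X\Lambda_2X^T$, so $(Z_X^{11})^2\preceq CXX^T$. The square root is operator monotone, so $Z_X^{11}\preceq C(XX^T)^{1/2}$. The same argument applies to $Z_X^{22}$. Thus $Z_X\in\mathcal Z$ when $R\ge C_1\nu(X)$. ∎

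The next lemma is a form of the optimistic bounds of Srebro, Sridharan and Tewari (2010) and Foygel and Srebro (2011).

**Lemma 3.** *With high probability, every $D$ with $\|D\|_{\max}\le1$ satisfies*
$$cp\|D\|_F^2-Cd\log^3d\le\sum_{i,j}\delta_{ij}D_{ij}^2\le Cp\|D\|_F^2+Cd\log^3d.$$

*Proof.* Let $t\in[1/d,1]$ be a power of two. The entries of $D$ are inner products of $d$ vectors in the unit ball. Apply the Johnson–Lindenstrauss lemma in dimension $O(t^{-2}\log d)$ and round the coordinates to multiples of $d^{-10}$. This gives a matrix $D'$ with $\|D-D'\|_\infty\le t/4$, drawn from a fixed family of size at most $\exp(Cdt^{-2}\log^2d)$.

The set $E_t=\{(i,j):|D'_{ij}|\ge3t/4\}$ contains $\{|D_{ij}|\ge t\}$ and is contained in $\{|D_{ij}|\ge t/2\}$. By Chernoff's inequality and a union bound, all such sets satisfy
$$\tfrac p2|E_t|-Cdt^{-2}\log^2d\le\sum_{E_t}\delta_{ij}\le2\rho p|E_t|+Cdt^{-2}\log^2d.$$
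Multiply by $t^2$ and sum over the $O(\log d)$ values of $t$. The result follows because $\sum_tt^2\mathbf 1\{(i,j)\in E_t\}$ lies between $D_{ij}^2/4-d^{-2}$ and $6D_{ij}^2$. ∎

The following deviation bounds are of the kind used by Erdős et al. (2013).

**Lemma 4.** *Let $h$ be a row of $H$, let $\mathcal L=\log^2d$, and suppose $m\ge\mathcal L^2$. For a fixed vector $v$ and a fixed symmetric matrix $D$, with high probability,*
$$|v^Th|\lesssim\mathcal L\Big(\frac{\|v\|_2}{\sqrt d}+\frac{\|v\|_\infty}{\sqrt m}\Big),\qquad|h^TDh-\mathbb Eh^TDh|\lesssim\mathcal L^2\Big(\frac{\|D\|_F}d+\frac{\|D\|_\infty}{\sqrt m}\Big).$$

*Proof.* By Assumption 2, the centered observations are uniformly sub-exponential. Hence $\mathbb E|h_j|^n\le(C/d)\,n!\,(C/\sqrt m)^{n-2}$ for $n\ge2$, and the first bound is Bernstein's inequality. The same exponential-moment proof allows predictable coefficients whose absolute values are bounded by fixed numbers $v_j$.

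The off-diagonal part of $h^TDh$ is $2\sum_jy_jh_j$, where $y_j=\sum_{i<j}D_{ij}h_i$. With high probability, for all $j$,
$$|y_j|\le v_j:=C\mathcal L\Big(\frac{\|D_{\cdot j}\|_2}{\sqrt d}+\frac{\|D\|_\infty}{\sqrt m}\Big).$$
Apply the predictable version of the first bound to the $y_j$ truncated at these levels. Since $\|v\|_\infty\lesssim\mathcal L\|D\|_\infty$, this gives the required bound.

For the diagonal part, truncate $h_j$ at $C\mathcal L/\sqrt m$, which has a negligible effect on both the probability and the mean. Since $\sum_j\mathbb Eh_j^4\lesssim1/m$, Bernstein's inequality bounds the deviation by $C\|D\|_\infty(\sqrt{\mathcal L/m}+\mathcal L^3/m)$. ∎

The last lemma describes the lower edge of the spectrum of $\Lambda-H$. Steps 1 and 4 of the proof follow the usual Schur complement method for local laws. We give a full proof because we assume no smoothness of $S$ or $b$.

**Lemma 5.** *Let $b$ be deterministic with $b_a\asymp R$, and define $\Lambda$ by (15). Suppose $\eta\le(\log d)^{-1/2}$ and*
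$$\psi:=\big\{(d\eta)^{-1/2}+m^{-1/2}\big\}\log^4d\le\frac\eta{\log^2d}.$$
*With high probability:*

1. *$\Lambda-H\succeq-\eta I$ and $\|H\|\lesssim1$.*
2. *Every $Z\succeq0$ satisfies $\langle\Lambda-H,Z\rangle\ge\eta\operatorname{tr}Z-C\sqrt d\,\eta^{7/4}\|Z\|_F$.*
3. *There is $Z_1\succeq0$ with diagonal $b$ such that*
$$\langle\Lambda-H,Z_1\rangle\le CRd\eta,\qquad\|Z_1\|_F^2\lesssim R^2d\eta^{-3/2},\qquad\|Z_1^{12}\|_\infty\lesssim R\psi/\sqrt\eta.$$

*Proof.* By scaling, take $R=1$. Fix $u\in\{\eta/2,\eta,2\eta,3\eta\}$. Call a quantity negligible if it is at most $\exp(-c\log^2d)$.

For $J\subseteq\{1,\dots,d\}$, suppose the principal submatrix of $\Lambda+uI-H$ on $J$ is positive definite. Let $\Gamma^J$ be its inverse, padded with zeros, and put $x^J=\sqrt{u/d}\,\|\Gamma^J\|_F$. Call $J$ **good** if this submatrix is positive definite, $\Gamma^J_{aa}\le g_a$ for all $a$, and $x^J\le3K$. The constant $K$ is chosen in Step 2. Subsets of good sets are good, because $0\preceq\Gamma^{J'}\preceq\Gamma^J$ for $J'\subseteq J$.

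*Step 1: adding one index.* Fix $J$ and $a\notin J$, and put $J^+=J\cup\{a\}$. Row $a$ of $H$, denoted $h$, is independent of the submatrix on $J$. If $J$ is good, then
$$\|\Gamma^J\|_\infty\lesssim1,\qquad\|\Gamma^J\|_F\lesssim\sqrt{d/u},\qquad\|(\Gamma^J)^2\|_\infty\lesssim\sqrt{d/u},\qquad\|(\Gamma^J)^2\|_F\lesssim d/u.$$
The third bound uses $((\Gamma^J)^2)_{jj}\le\|\Gamma^J\|\,\Gamma^J_{jj}$.

Put $v=\mathbf e_a+\Gamma^Jh$, where $\mathbf e_a$ is the $a$th coordinate vector. Apply Lemma 4 to $\Gamma^J$, to its columns and to its square. Except with negligible probability, if $J$ is good then
$$h^T\Gamma^Jh=\sum_jS_{aj}\Gamma^J_{jj}+O(\psi),\qquad\max_{j\ne a}v_j^2\lesssim\psi,\qquad\|v\|_2^2\lesssim\psi\sqrt{d/u}.$$
The Schur complement of the new index is then positive, and
$$\frac1{\Gamma^{J^+}_{aa}}=\Lambda_a+u-\sum_jS_{aj}\Gamma^J_{jj}+O(\psi)\ge\frac1{g_a}+\frac u2,\qquad\Gamma^{J^+}=\Gamma^J+\Gamma^{J^+}_{aa}vv^T.\tag{17}$$
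Consequently the old diagonal entries and $x^J$ each increase by at most $C_2\psi$, where $C_2$ may depend on $K$.

*Step 2: the Frobenius norm.* Define
$$\mathcal U(t)=\max_{J,a}\ b_a^{-1}\,\mathbb E\Big[((\Gamma^J)^2)_{aa}\,\mathbf 1\{J\text{ good},\ x^J>t\}\Big]\le Cd.$$
For $t\ge K$, Markov's inequality gives
$$\mathbb P(J\text{ good},\ x^J>t)\le CuK^{-2}\,\mathcal U(t).\tag{18}$$

Suppose $J^+$ is good and $x^{J^+}>t+C_2\psi$. Outside the exceptional event of Step 1, $J$ is good, $x^J>t$, and (17) gives
$$((\Gamma^{J^+})^2)_{aa}=(\Gamma^{J^+}_{aa})^2\|v\|_2^2\le(1-cu)\,g_a^2\,\{1+h^T(\Gamma^J)^2h\}.$$
Multiply the right side by $\mathbf 1\{J\text{ good},\ x^J>t\}$ and take expectations, first over $h$. Using (18) and $g_a^2(Sb)_a=b_a$, we obtain for $t\ge K$
$$\mathcal U(t+C_2\psi)\le(1-cu)(1+CuK^{-2})\,\mathcal U(t)+\text{negligible}.$$
Here $c$ and $C$ do not depend on $K$. Fix $K$ so large that the factor is at most $1-cu/2$.

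Iterate $\lfloor K/(C_2\psi)\rfloor$ times, starting from $t=K$. Since $u/\psi\gtrsim\log^2d$, the value $\mathcal U(2K)$ is negligible. By (18), so is $\mathbb P(J\text{ good},\ x^J>2K)$ for every fixed $J$.

*Step 3: induction.* Let $J_n=\{1,\dots,n\}$. We claim that, with high probability, every $J_n$ is good and satisfies the stronger bounds
$$\Gamma^{J_n}_{aa}\le(1/g_a+u/2)^{-1}\quad\text{for all }a,\qquad x^{J_n}\le2K.$$
This is trivial for $n=0$. If it holds for $n-1$, then Step 1 and $\psi=o(u)$ show that $J_n$ is good. Every $J_n\setminus\{a\}$ is then good, so (17) restores the stronger diagonal bound. Step 2 restores $x^{J_n}\le2K$. Only $O(d^2)$ exceptional events are used, which proves the claim.

Taking $u=\eta/2$ gives $\Lambda-H\succ-(\eta/2)I$. The spectrum of $H$ is symmetric, so $\|H\|\lesssim1$. This proves part 1.

*Step 4: the resolvent.* Let $\Gamma(u)=(\Lambda+uI-H)^{-1}$ and $y_a=g_a-\Gamma_{aa}(u)\ge0$. Use (17) with $J^+=\{1,\dots,d\}$. Replacing $\Gamma^J_{jj}$ by $\Gamma_{jj}(u)$ costs $O(\psi)$, so
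$$\frac{y_a}{g_a^2}+\frac{y_a^2}{g_a^2\Gamma_{aa}}=\frac1{\Gamma_{aa}}-\frac1{g_a}=(Sy)_a+u+O(\psi).\tag{19}$$
Multiply by $b_a$ and sum over $a$. The linear terms cancel, because $S$ is symmetric and $b_a/g_a^2=(Sb)_a$. This leaves
$$\sum_a\frac{b_ay_a^2}{g_a^2\Gamma_{aa}}=(u+O(\psi))\sum_ab_a.\tag{20}$$
Thus $\|y\|_2^2\lesssim du$ and $(Sy)_a\lesssim\sqrt u$. By (19), $y_a\lesssim\sqrt u$, and then $y_a=g_a^2(Sy)_a+O(u)$.

The matrix $P_{aj}=g_a^2S_{aj}b_j/b_a$ is stochastic, and every entry of $(P+P^2)/2$ is at least $c/d$. The vector $z_a=y_a/b_a$ satisfies $z=\frac12(P+P^2)z+O(u)$ entrywise. Therefore
$$\max z-\min z\le(1-c)(\max z-\min z)+O(u),$$
so $z$ is constant up to $O(u)$. Substituting in (20),
$$\Gamma_{aa}(u)=g_a-t(u)\,b_a+O(u),\qquad t(u)=(\alpha+o(1))\sqrt u.\tag{21}$$
Here $t(u)$ does not depend on $a$, and $\alpha^2=\sum_ab_a\big/\sum_a(b_a/g_a)^3\asymp1$.

For $u\ge\eta$, Step 3 gives $\|\Gamma^J\|\le2/\eta$, so the columns of $\Gamma^J$ have squared length $O(1/\eta)$. Apply the first bound of Lemma 4 again, conditionally on the submatrix on $J=\{1,\dots,d\}\setminus\{a\}$. With (17), this gives $|\Gamma_{aj}(u)|\lesssim\psi$ for $j\ne a$.

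*Step 5: a second difference.* Put
$$W=\Gamma(\eta)-2\Gamma(2\eta)+\Gamma(3\eta)=2\eta^2\,\Gamma(\eta)\Gamma(2\eta)\Gamma(3\eta)\succeq0.$$
Then $\|W\|\lesssim1/\eta$, and the off-diagonal entries of $W$ are $O(\psi)$. Since $2\sqrt2-1-\sqrt3>0$, equation (21) gives
$$W_{aa}=w\,b_a\{1+O(\sqrt\eta)\}\qquad\text{for a scalar }w\asymp\sqrt\eta.$$
Using $(\Lambda-H)\Gamma(u)=I-u\Gamma(u)$ and (21), in which the terms $g_a$ cancel,
$$\langle\Lambda-H,W\rangle=-\eta\operatorname{tr}\{\Gamma(\eta)-4\Gamma(2\eta)+3\Gamma(3\eta)\}=O(d\eta^{3/2}).$$

Each eigenvalue of $\Lambda-H$ that is at most $\eta$ contributes at least $1/(12\eta)$ to $\operatorname{tr}W\asymp d\sqrt\eta$. So there are $O(d\eta^{3/2})$ such eigenvalues, and all exceed $-\eta/2$. The negative part of $\Lambda-H-\eta I$ therefore has Frobenius norm $O(\sqrt d\,\eta^{7/4})$. This proves part 2.

For part 3, choose a diagonal matrix $E$ with $\|E\|\lesssim\sqrt\eta$ so that
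$$Z_1=w^{-1}(I+E)W(I+E)$$
has diagonal $b$. The entrywise bound follows from the bound on the off-diagonal entries of $W$. The Frobenius bound follows from $\|W\|_F^2\le\|W\|\operatorname{tr}W\lesssim d/\sqrt\eta$. Finally, $D=\Lambda-H+\eta I$ is positive semidefinite with $\|D\|\lesssim1$, so
$$\langle\Lambda-H,Z_1\rangle\le\langle D,Z_1\rangle\le\frac2w\big\{\langle D,W\rangle+\|D\|\,\|E\|^2\operatorname{tr}W\big\}\lesssim d\eta.$$
This completes the proof. ∎
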